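\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\Rh}{\mathcal{R}^{\mathrm{hinge}}}
\newcommand{\Rhs}{\mathcal{R}^{\mathrm{hinge}*}}
\newcommand{\tpi}{\tilde\pi}
\newcommand{\tf}{\tilde f}
\newcommand{\td}{\tilde d}
\newcommand{\tr}{\tilde r}

\title{Optimal Calibration Constants for Jointly Trained Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classifiers and deferral rules of a $T$-stage cascade can be trained together with a cost-sensitive hinge loss. For $K$ classes, Liu, Regol, Valkanas, Rebeschini and Coates (2026) bound the excess target risk by $2^{T-1}(K-1)$ times the excess hinge risk, under a conditional independence assumption. We remove the assumption and lower the constant to $T(K-1)$. The loss stays the same, and only the thresholds that turn soft deferral decisions into hard ones are changed. We then determine the best constant for cascades in which each deferral rule reads an arbitrary prescribed subset of the earlier features. It equals $(K-1)\Gamma$, where $\Gamma$ is given by an explicit convex program over the inclusion order of these subsets. Fixed thresholds attain this constant, and no map from soft to hard cascades does better. For example, if each rule reads the $L$ most recent features, then $\Gamma=(L+1)2^{T-1-L}$.
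\end{abstract}

\section{Introduction}

A cascade saves computation by running a sequence of increasingly expensive classifiers and stopping as soon as a deferral rule accepts the current prediction. Training the classifiers together with the deferral rules lets each classifier specialize to the inputs that reach it. Such training uses soft decisions and a surrogate loss, whereas the deployed cascade makes hard decisions and is judged by its error rate and cost. A calibration bound says how much can be lost in passing from one to the other.

Liu et al.~\cite{liu} proved such a bound for a cascade hinge loss with any number $T$ of stages. Their theorem has two limitations. First, its constant $2^{T-1}(K-1)$ is exponential in the depth, and they show that this is tight when soft decisions are thresholded at $1/2$. Second, it assumes that the current feature carries all the information about the label contained in the earlier ones. Under this assumption the optimal classifiers do not depend on the router. The theorem therefore leaves out the distributions on which specialization is needed even with unlimited data.

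We remove both limitations. We also allow routers that do not keep the whole history, such as early-exit gates that read only the current layer, and we show that the optimal constant is determined exactly by what each gate reads.

\subsection{Main Contributions}

\begin{itemize}
\item For the model and loss of~\cite{liu}, deferring at stage $t$ when the soft decision is at least $1-\frac1{T-t+1}$ gives the constant $T(K-1)$ for \emph{every} distribution (Corollary~\ref{cor:full}). No map from soft to hard cascades has a smaller constant, even under conditional independence (Proposition~\ref{prop:ci}).

\item For every choice of the features read by each deferral rule, we prove a calibration bound with constant $(K-1)\Gamma$ (Theorem~\ref{thm:upper}). Backward induction is not available in this generality. We instead write the soft cascade as a mixture of hard cascades, and use Dilworth's theorem to give the thresholded cascade a large weight in the mixture.

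\item We prove a matching lower bound for every such choice, against all soft-to-hard maps (Theorem~\ref{thm:lower}). We evaluate $\Gamma$ for the natural architectures (Proposition~\ref{prop:gamma}).
\end{itemize}

\subsection{Related Work}

The closest work is~\cite{liu}, from which we take the model and the loss. It extends the two-classifier analysis of Regol et al.~\cite{regol} and builds on the sum-to-zero multiclass hinge loss~\cite{lee,tarigan}. We know of no later improvement of its cascade bound. In learning to defer~\cite{mozannar} the experts are fixed, so only one classifier is trained. Laha et al.~\cite{laha} characterize Fisher consistency of product-form surrogates for dynamic treatment regimes, where each decision sees the full history.

For a single decision, linear calibration bounds hold for consistent polyhedral losses~\cite{frongillo}. Cao et al.~\cite{cao} obtain them for smooth losses by bounding the regret of a mixture of predictions and keeping the heaviest one. Our upper bound has the same outline, and the new part is the construction of the mixture. Representing a sequence of randomized decisions as a mixture of deterministic strategies goes back to Kuhn~\cite{kuhn}. Soft stopping rules are used for optimal stopping in~\cite{becker,guan}, and randomized decoding of scores appears in~\cite{sakaue}.

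Our lower bound borrows two tools. One is the structural Ramsey theorem~\cite{nr,ah}. The other is the use of functions of small discrepancy to hide a bit from parties who each miss one of its inputs. This idea comes from multiparty communication complexity~\cite{bns} and leakage-resilient secret sharing~\cite{kms}.

\subsection{Notation}
Let $[n]=\{1,\dots,n\}$, $[x]_+=\max(x,0)$, $z_I=(z_i)_{i\in I}$ and $z_{i:j}=(z_i,\dots,z_j)$. Throughout, $T,K\ge2$, and $n=T-1$ is the number of deferral rules. Empty products equal $1$, and all functions are measurable. In a partial order, a \emph{chain} is a set of pairwise comparable elements and an \emph{antichain} is a set of pairwise incomparable elements. The empty set counts as an antichain.

\section{Cascade Classification}\label{sec:setup}

A sample $(X,Z_{1:T},Y)\sim P$ consists of a base feature $X\in\mc X$, stage features $Z_t\in\mc Z_t$ and a label $Y\in[K]$. Running stage $t$ costs $\kappa_t\ge0$, so exiting there costs $c_t=\kappa_1+\dots+\kappa_t$.

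\subsection{Routing Models}

\begin{definition}[Observation pattern]
An observation pattern is a list of sets $I_1,\dots,I_n$ with $t\in I_t\subseteq[t]$. The deferral rule at stage $t$ reads $h_t=(x,z_{I_t})$. We write $s\preceq t$ if $I_s\subseteq I_t$, and $s\prec t$ if in addition $s\ne t$.
\end{definition}

Since $t=\max I_t$, the relation $\preceq$ is a partial order on $[n]$, and $s\prec t$ implies $s<t$. The model of~\cite{liu} is the \emph{full-history} pattern $I_t=[t]$.

\begin{definition}[Hard and soft cascades]
A hard cascade $\pi=(f_{1:T},d_{1:n})$ has classifiers $f_t(x,z_t)\in[K]$ and deferral rules $d_t(h_t)\in\{0,1\}$. With $d_T\equiv0$, it exits at stage $r=\min\{t:d_t=0\}$. A soft cascade $\tpi=(\tf_{1:T},\td_{1:n})$ has score vectors $\tf_t(x,z_t)\in\mathbb R^K$ whose entries sum to zero, and soft rules $\td_t(h_t)\in[0,1]$. With $\td_T\equiv0$, its exit weights are $\tr_t=(1-\td_t)\prod_{s<t}\td_s$.
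\end{definition}

\subsection{The Target and Hinge Risks}

As in~\cite{liu}, the target $0$-$1$-$c$ risk and the cascade hinge risk are
\begin{align*}
\Rk(\pi)&=\E\big[\Ind\{f_r(X,Z_r)\ne Y\}+c_r\big],\\
\Rh(\tpi)&=\E\sum_{t=1}^T\tr_t\Big(\sum_{k\ne Y}\Big[[\tf_t(X,Z_t)]_k+\tfrac1{K-1}\Big]_++\tfrac K{K-1}c_t\Big).
\end{align*}
Let $\Rk^*$ and $\Rhs$ be their infima over hard and soft cascades with the given pattern.

The cascade theorem of~\cite{liu} assumes
\begin{equation}\label{eq:ci}
Y\perp Z_{1:t-1}\mid(X,Z_t)\qquad\text{for all }t.
\end{equation}
To see what this excludes, let $T=K=2$ and $c=(0,\kappa)$ with $\kappa<1/2$. Let $X$ be constant, let $Z_1,Z_2$ be independent fair bits, and let $Y$ record whether they agree. A constant $f_2$ is optimal when trained alone, and every cascade that uses it has error $1/2$. Deferring exactly when $Z_1=0$, to a classifier that is correct on this event, gives the smaller risk $1/4+\kappa/2$.

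\section{Main Results}\label{sec:main}

For $\theta\in(0,1)^n$, let $\varphi_\theta(\tpi)$ be the hard cascade with
\[
f_t(x,z_t)\in\arg\max_{k\in[K]}[\tf_t(x,z_t)]_k,\qquad d_t(h_t)=\Ind\{\td_t(h_t)\ge\theta_t\}.
\]
The map of~\cite{liu} is the case $\theta\equiv1/2$. For an antichain $A$ of $([n],\preceq)$, define
\[
J_A=\{t\in[n]:\text{no }s\in A\text{ satisfies }s\preceq t\},\qquad
w_\theta(A)=\prod_{s\in A}(1-\theta_s)\prod_{t\in J_A}\theta_t,
\]
and set
\begin{equation}\label{eq:gamma}
\Gamma(\theta)=\max_{A\text{ antichain}}\frac1{w_\theta(A)},\qquad \Gamma=\min_{\theta\in(0,1)^n}\Gamma(\theta).
\end{equation}
The function $\log\Gamma(\theta)$ is convex. The antichains $\emptyset$ and $\{t\}$ show that it tends to infinity at the boundary of the cube, so the minimum is attained.

\subsection{Calibration for Every Distribution and Observation Pattern}

\begin{theorem}[Linear calibration]\label{thm:upper}
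For every observation pattern, distribution $P$, cost vector, $\theta\in(0,1)^n$ and soft cascade $\tpi$,
\[
\Rk\big(\varphi_\theta(\tpi)\big)-\Rk^*\le(K-1)\,\Gamma(\theta)\,\big(\Rh(\tpi)-\Rhs\big).
\]
In particular, a minimizer $\theta$ in \eqref{eq:gamma} gives the constant $(K-1)\Gamma$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $\theta\equiv1/2$ we have $\Gamma(\theta)=2^{T-1}$, so the bound of~\cite{liu} holds without \eqref{eq:ci}. Other thresholds do exponentially better.

\begin{corollary}[Full history]\label{cor:full}
Let $I_t=[t]$ and $\theta_t=1-\frac1{T-t+1}$. For every distribution $P$, cost vector and soft cascade $\tpi$,
\[
\Rk\big(\varphi_\theta(\tpi)\big)-\Rk^*\le T(K-1)\big(\Rh(\tpi)-\Rhs\big).
\]
\end{corollary}
\begin{proof}
The antichains are $\emptyset$ and the singletons. Since $\prod_{s<t}\theta_s=\frac{T-t+1}T$, we have $w_\theta(\{t\})=(1-\theta_t)\prod_{s<t}\theta_s=\frac1T$ and $w_\theta(\emptyset)=\frac1T$.
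\end{proof}

This is the constant that~\cite{liu} obtain for a single-stage router choosing among $T$ classifiers. For $T=10$ it replaces $512(K-1)$ by $10(K-1)$, with no retraining.

\subsection{Optimality Among All Soft-to-Hard Maps}

The lower bound of~\cite{liu} concerns one fixed map. In our lower bounds the hard cascade is arbitrary. They therefore cover every soft-to-hard map, including maps that inspect the costs, the raw features and the entire functions $\tf_t$ and $\td_t$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix an observation pattern, costs with $c_T-c_1<1-\frac1K$, and $C<(K-1)\Gamma$. There are finite feature spaces and a soft cascade $\tpi$ such that, for every hard cascade $\pi$, some distribution $P$ satisfies
\[
\Rk(\pi)-\Rk^*>C\big(\Rh(\tpi)-\Rhs\big).
\]
\end{theorem}

With full history, assumption \eqref{eq:ci} does not allow a smaller constant.

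\begin{proposition}[Lower bound under conditional independence]\label{prop:ci}
Let $I_t=[t]$, and let $0<\kappa_t<1-\frac1K$ for $t\ge2$. There are finite feature spaces and a soft cascade $\tpi$ such that, for every hard cascade $\pi$, some distribution satisfying \eqref{eq:ci} has
\[
\Rk(\pi)-\Rk^*\ge T(K-1)\big(\Rh(\tpi)-\Rhs\big)>0.
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\subsection{The Value of the Optimal Constant}

\begin{proposition}[Evaluating $\Gamma$]\label{prop:gamma}
Let $\nu$ be the number of antichains of $([n],\preceq)$, and let $W$ be the largest size of an antichain.
\begin{enumerate}
\item[(i)] We have $2^W\le\nu\le\Gamma\le(1+n/W)^W$.
\item[(ii)] Suppose the order is a forest, that is, $\{s:s\preceq t\}$ is a chain for every $t$. Then $\Gamma=\nu$. Optimal thresholds are $\theta_t=1-1/\nu_t$, where $\nu_t$ is the number of antichains in $\{s:s\succeq t\}$.
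\end{enumerate}
\end{proposition}

Appendix~\ref{app:gamma} proves this and derives Table~\ref{tab}. For a sliding window of features, the constant grows linearly with depth until the window is full, and then doubles with each further stage. The last row shows that $\Gamma$ need not be an integer.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Each deferral rule reads & Pattern & Optimal constant\\
\midrule
the full history & $I_t=[t]$ & $T(K-1)$\\
the last $L$ features, $1\le L\le T-1$ & $I_t=\{s\in[t]:s>t-L\}$ & $(L+1)2^{T-1-L}(K-1)$\\
the current feature & $I_t=\{t\}$ & $2^{T-1}(K-1)$\\
a mixed example, $T=4$ & $\{1\},\{2\},\{1,2,3\}$ & $(3+2\sqrt2)(K-1)$\\
\bottomrule
\end{tabular}
\caption{The best calibration constant over all soft-to-hard maps.}\label{tab}
\end{table}

\paragraph{Random or tuned thresholds.}
The lower bounds concern a hard cascade determined by $\tpi$ without further access to $P$. If random thresholds are acceptable, Lemma~\ref{lem:random} below gives a random hard cascade whose \emph{expected} excess risk is at most $\frac{K-1}K$ times the excess hinge risk. Held-out data turn this into a guarantee for one cascade. Draw $M=\lceil\log_2(2/\delta)\rceil$ independent copies, and let $\hat\pi$ have the smallest empirical risk on $l$ fresh samples. With probability at least $1-\delta$,
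\[
\Rk(\hat\pi)-\Rk^*\le2\big(\Rh(\tpi)-\Rhs\big)+(1+c_T-c_1)\sqrt{2\log(4M/\delta)/l}.
\]
Indeed, by Markov's inequality, some copy has excess risk at most the first term, except with probability $2^{-M}\le\delta/2$. By Hoeffding's inequality, all $M$ empirical risks are accurate to within half the second term, except with probability $\delta/2$.

\section{Conclusion}

The cascade hinge loss is Bayes-consistent for every distribution and every observation pattern, and its optimal calibration constant is $(K-1)\Gamma$. With full history this constant is linear in the depth. It is necessarily exponential when a constant fraction of the deferral rules read pairwise incomparable sets of features.

These are worst-case statements about population risks over all measurable functions, and we have not tested the thresholds empirically. The feature spaces in Theorem~\ref{thm:lower} are very large, and its distributions need not satisfy \eqref{eq:ci}. For patterns other than full history, smaller constants may hold under distributional assumptions.

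\appendix

\section{Proof of the Calibration Bound}\label{app:upper}

We first compare the hinge risk with the target risk of a randomized cascade. We then realize this randomized cascade as a mixture of hard cascades, in which the thresholded cascade has weight at least $1/(K\Gamma(\theta))$.

\subsection{Connection of the Hinge Risk to Randomized Cascades}

For a sum-to-zero vector $v\in\mathbb R^K$, let
\[
S(v)=\sum_{k=1}^K\big[v_k+\tfrac1{K-1}\big]_+,\qquad p_k(v)=\big[v_k+\tfrac1{K-1}\big]_+\big/S(v).
\]
Then $S(v)\ge\frac K{K-1}$, with equality if all $v_k\ge-\frac1{K-1}$. The vector $p(v)$ is a probability vector, and $p_k(v)\ge1/K$ whenever $k$ maximizes $v_k$. Let $v^j$ have $j$-th entry $1$ and all other entries $-\frac1{K-1}$. Then $p(v^j)$ is the point mass at $j$, while $p(0)$ is uniform. Define
\[
\bar\Rk(\tpi)=\E\sum_{t=1}^T\tr_t\big(1-p_Y(\tf_t(X,Z_t))+c_t\big).
\]

Let $\omega_0,\dots,\omega_n$ be independent and uniform on $(0,1)$. To \emph{sample from a probability vector $p$ using $\omega_0$} is to return $\min\{k:p_1+\dots+p_k\ge\omega_0\}$. Let $\pi_\omega$ be the hard cascade whose classifiers sample from $p(\tf_t(x,z_t))$ using $\omega_0$, and whose deferral rules are $\Ind\{\omega_t<\td_t(h_t)\}$.

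\begin{lemma}[Hinge risk dominates randomized risk]\label{lem:random}
For every soft cascade,
\[
\E_\omega\Rk(\pi_\omega)=\bar\Rk(\tpi)\qquad\text{and}\qquad
\bar\Rk(\tpi)-\Rk^*\le\tfrac{K-1}K\big(\Rh(\tpi)-\Rhs\big).
\]
The inequality is an equality if all scores are at least $-\frac1{K-1}$.
\end{lemma}
\begin{proof}
At a fixed input, $\pi_\omega$ exits at $t$ with probability $\tr_t$, independently of $\omega_0$. The identity follows by Fubini's theorem. In particular, $\bar\Rk(\tpi)\ge\Rk^*$.

The hinge term for scores $v$ and label $y$ is $S(v)(1-p_y(v))+\frac K{K-1}c_t$. Hence $\Rh(\tpi)\ge\frac K{K-1}\bar\Rk(\tpi)$, with equality if all scores are at least $-\frac1{K-1}$. This gives $\Rhs\ge\frac K{K-1}\Rk^*$. Conversely, for a hard cascade $\pi$, the soft cascade with $\tf_t=v^{f_t}$ and $\td_t=d_t$ has hinge risk $\frac K{K-1}\Rk(\pi)$. So $\Rhs=\frac K{K-1}\Rk^*$, and the lemma follows.
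\end{proof}

\subsection{A Coupling From Dilworth's Theorem}

Dilworth's theorem~\cite{dilworth} states that a finite partial order can be partitioned into as many chains as its largest antichain has elements. We combine it with a common-shock construction in the style of Marshall and Olkin~\cite{mo}.

\begin{lemma}[Events that are independent along antichains]\label{lem:events}
Let $Q$ be a finite partial order, and let $e_q\in(0,1]$ for $q\in Q$. There are events $E_q$ with $\Prb(E_q)=e_q$ such that $(E_q)_{q\in B}$ are mutually independent for every antichain $B$, and
\[
\Prb\Big(\bigcap_{q\in Q}E_q\Big)=\min_{B\text{ antichain}}\ \prod_{q\in B}e_q.
\]
\end{lemma}
\begin{proof}
For any weights $\lambda_q\ge0$, there are numbers $x_S\ge0$, indexed by the nonempty chains $S$, with
\begin{equation}\label{eq:cover}
\sum_{S\ni q}x_S=\lambda_q\quad(q\in Q),\qquad \sum_Sx_S=\max_{B\text{ antichain}}\sum_{q\in B}\lambda_q.
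\end{equation}
For integer weights, replace each $q$ by $\lambda_q$ mutually incomparable copies and apply Dilworth's theorem. Rational weights follow by scaling. For real weights, approximate by rational ones and pass to a convergent subsequence of the bounded vectors $(x_S)$.

Take $\lambda_q=-\log e_q$. Let $F_S$ be independent events with $\Prb(F_S)=\exp(-x_S)$, and put $E_q=\bigcap_{S\ni q}F_S$. The two probability statements follow from \eqref{eq:cover}. A chain meets an antichain at most once, so the events $(E_q)_{q\in B}$ depend on disjoint subfamilies of $(F_S)$ and are independent.
\end{proof}

\begin{lemma}[Rounding a randomized cascade]\label{lem:round}
Let $\tpi$ be a soft cascade and let $\alpha,\beta\in(0,1]^n$. Let $\pi=(f_{1:T},d_{1:n})$ be a hard cascade whose classifiers maximize the scores of $\tpi$. Suppose that $\td_t\ge\alpha_t$ wherever $d_t=1$, and that $1-\td_t\ge\beta_t$ wherever $d_t=0$. Then
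\[
\bar\Rk(\tpi)-\Rk^*\ge\frac{w}{K}\big(\Rk(\pi)-\Rk^*\big),\qquad\text{where }\
w=\min_{A\text{ antichain}}\ \prod_{s\in A}\beta_s\prod_{t\in J_A}\alpha_t.
\]
\end{lemma}
\begin{proof}
We construct a random hard cascade $\pi'=(f'_{1:T},d'_{1:n})$, independent of the data.

\medskip\noindent\textbf{Step 1. The shared events.}
Order $Q=[n]\times\{0,1\}$ by declaring, for distinct elements, that
\[
(s,a)<(t,b)\quad\Longleftrightarrow\quad a=0\ \text{ and }\ s\preceq t.
\]
This is a partial order. Its antichains are the sets $(A\times\{0\})\cup(J\times\{1\})$, where $A$ is an antichain of $[n]$ and $J\subseteq J_A$. Apply Lemma~\ref{lem:events} with $e_{(t,0)}=\beta_t$ and $e_{(t,1)}=\alpha_t$. Since $\alpha_t\le1$, the resulting events satisfy $\Prb(\bigcap_qE_q)=w$. Take also an event $E_*$ of probability $1/K$ and uniform variables $\omega_0,\dots,\omega_n$, independent of one another and of the family $(E_q)$.

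\medskip\noindent\textbf{Step 2. The classifiers.}
On $E_*$, set $f'_t=f_t$ for all $t$. Off $E_*$, sample $f'_t(x,z_t)$ using $\omega_0$ from the vector with entries
\[
\frac{Kp_k(\tf_t(x,z_t))-\Ind\{k=f_t(x,z_t)\}}{K-1},\qquad k\in[K].
\]
This is a probability vector because a score-maximizing label has $p_k\ge1/K$. Overall, $f'_t(x,z_t)$ has law $p(\tf_t(x,z_t))$.

\medskip\noindent\textbf{Step 3. The deferral rules.}
Call stage $t$ \emph{active} at an input if $d_s(h_s)=1$ for all $s\prec t$. Since $I_s\subseteq I_t$ for these $s$, whether $t$ is active depends only on $h_t$. Write $b=d_t(h_t)$ and $e=e_{(t,b)}$. Let $g=\td_t(h_t)$ if $b=1$, and $g=1-\td_t(h_t)$ if $b=0$. By assumption, $g\ge e$. Set $d'_t(h_t)=b$ in each of the following cases, and $d'_t(h_t)=1-b$ otherwise:
\begin{itemize}
\item $t$ is active and $E_{(t,b)}$ occurs;
\item $t$ is active, $E_{(t,b)}$ does not occur, and $(1-e)\omega_t<g-e$;
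\item $t$ is not active and $\omega_t<g$.
\end{itemize}
For each outcome of the randomness, $d'_t$ is a function of $h_t$. So $\pi'$ is always a hard cascade with the given pattern, and $\Rk(\pi')\ge\Rk^*$.

\medskip\noindent\textbf{Step 4. The mean risk.}
Fix an input $(x,z_{1:T})$. Whether or not $t$ is active, $\Prb(d'_t(h_t)=b)=g$. Thus $d'_t(h_t)$ is Bernoulli with mean $\td_t(h_t)$.

The pairs $(t,d_t(h_t))$ with $t$ active form an antichain of $Q$. Indeed, $(s,d_s(h_s))<(t,d_t(h_t))$ means that $s\prec t$ and $d_s(h_s)=0$, so that $t$ is not active. The events used at this input are therefore independent, and hence so are $d'_1(h_1),\dots,d'_n(h_n)$. These decisions are also independent of the classifiers. It follows that $\pi'$ exits at $t$ with label $k$ with probability $\tr_t\,p_k(\tf_t(x,z_t))$. By Fubini's theorem, $\E\,\Rk(\pi')=\bar\Rk(\tpi)$.

\medskip\noindent\textbf{Step 5. The weight of $\pi$.}
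The event $\Omega=E_*\cap\bigcap_qE_q$ has probability $w/K$. Suppose that it occurs, and consider any input. Let $r$ be the exit stage of $\pi$. Each stage $t\le\min(r,n)$ is active, because $s\prec t$ implies $s<r$. So $d'_t(h_t)=d_t(h_t)$ at these stages, and $\pi'$ also exits at $r$, with the same label. Thus $\Rk(\pi')=\Rk(\pi)$ on $\Omega$. Since $\Rk(\pi')\ge\Rk^*$ always,
\[
\bar\Rk(\tpi)-\Rk^*=\E\big[\Rk(\pi')-\Rk^*\big]\ge\Prb(\Omega)\big(\Rk(\pi)-\Rk^*\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The cascade $\pi=\varphi_\theta(\tpi)$ satisfies the hypotheses of Lemma~\ref{lem:round} with $\alpha_t=\theta_t$ and $\beta_t=1-\theta_t$, and then $w=1/\Gamma(\theta)$. Together with Lemma~\ref{lem:random}, this gives
\[
\Rk(\pi)-\Rk^*\le K\,\Gamma(\theta)\big(\bar\Rk(\tpi)-\Rk^*\big)\le(K-1)\,\Gamma(\theta)\big(\Rh(\tpi)-\Rhs\big).
\]
\qed

\medskip
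If $|\td_t-\frac12|\ge m$ for all $t\in[n]$, we may instead take $\theta\equiv\frac12$ and $\alpha_t=\beta_t=\frac12+m$. So the margin-dependent constant $(\frac2{1+2m})^{T-1}(K-1)$ of~\cite{liu} also holds without \eqref{eq:ci}.

\section{Proofs of the Lower Bounds}\label{app:lower}

\paragraph{Proof sketch for Theorem~\ref{thm:lower}.}
Section~\ref{app:realize} shows that any linear combination of certain path indicators can serve as a target risk. Section~\ref{app:ramsey} finds a part of the feature space on which an arbitrary hard cascade depends only on the soft decisions. From this dependence we read off thresholds $\theta$, and we choose an antichain $A$ with $w_\theta(A)\le1/\Gamma$. Using the signs of Section~\ref{app:signs}, we then build a risk that essentially penalizes one joint behavior: all rules in $A$ choose to exit, all rules in $J_A$ choose to defer, and the last classifier outputs a given label. Throughout, $\mc X$ is a single point and is omitted.

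\subsection{Realizing Prescribed Risks}\label{app:realize}

Given a finite set $\mc U$, let $\mc Z_t=\mc U\sqcup[K]\sqcup\{\bot\}$ for $t\le n$, and let $\mc Z_T=\{\star\}\sqcup[K]$. Call a hard cascade \emph{truthful} if $f_t(j)=j$ for all $t\in[T]$ and $j\in[K]$. Call it \emph{obedient} if, in addition, $d_t=0$ whenever $z_t\in[K]$ and $d_t=1$ whenever $z_t=\bot$. For $u\in\mc U^n$, $t\in[T]$ and $k\in[K]$, define
\[
\rho_{t,u}(\pi)=\prod_{s<t}d_s(u_{I_s}),\qquad \rho^k_u(\pi)=\rho_{T,u}(\pi)\,\Ind\{f_T(\star)=k\}.
\]
Let $\mc L$ be the linear span of these functions of $\pi$.

\begin{lemma}[Realization]\label{lem:realize}
Suppose $c_T-c_1<1-\frac1K$. For each $G\in\mc L$ there are a distribution $P$ and numbers $\lambda>0$ and $R_0$ such that $\Rk(\pi)\ge R_0+\lambda G(\pi)$ for all hard cascades $\pi$, with equality for obedient ones.
\end{lemma}
\begin{proof}
Put $e=1-\frac1K$. For a finite nonnegative measure $\mu$, let $\Rk_\mu$ be the integral of the target loss against $\mu$. Let $\mc C$ be the set of $G\in\mc L$ for which some $\mu$ and some constant $R$ satisfy $\Rk_\mu\ge R+G$ on truthful cascades, with equality on obedient ones. This is a convex cone, and it contains the constants, including $\pm\rho_{1,u}$. In each distribution below, $Y$ is uniform on $[K]$, and $Y^+\ne Y$ is its cyclic successor.

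\medskip\noindent\textbf{Step 1. The functions $\pm\rho_{t,u}$ lie in $\mc C$.}
Let $t\ge2$. Set $Z_{1:t-1}=u_{1:t-1}$, and set $Z_t,\dots,Z_T$ either all equal to $Y$ or all equal to $Y^+$. The decisions before stage $t$ are deterministic, and an exit there has error $e$. A truthful cascade that reaches stage $t$ has error $0$ in the first case and $1$ in the second. It pays at least $c_t$, and exactly $c_t$ if it is obedient. So its risk is at least
\[
e+c_1+\sum_{s=2}^t\kappa_s\rho_{s,u}+\gamma\rho_{t,u},\qquad\text{with }\gamma=-e\text{ or }\gamma=\tfrac1K\text{ respectively},
\]
with equality if it is obedient. The coefficient of $\rho_{t,u}$ is $\kappa_t-e<0$ in the first case and $\kappa_t+\frac1K>0$ in the second. Induction on $t$ gives $\pm\rho_{t,u}\in\mc C$.

\medskip\noindent\textbf{Step 2. The functions $\pm\rho^k_u$ lie in $\mc C$.}
For $S\subseteq[K]$, set $Z_{1:n}=u$, and set $Z_T=\star$ if $Y\in S$ and $Z_T=Y$ otherwise. A truthful cascade has risk exactly
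\[
e+c_1+\sum_{s=2}^T\kappa_s\rho_{s,u}+\rho_{T,u}\Big(\frac{|S|-\Ind\{f_T(\star)\in S\}}K-e\Big).
\]
Up to a linear combination of the $\rho_{s,u}$, this is $-\rho^k_u/K$ for $S=\{k\}$ and $\rho^k_u/K$ for $S=[K]\setminus\{k\}$. Hence $\mc C=\mc L$.

\medskip\noindent\textbf{Step 3. Enforcing truthfulness.}
For $t\in[T]$, let $P_t$ have $Z_s=\bot$ for $s<t$, $Z_t=Y$, and $Z_s=Y^+$ for $s>t$. A cascade that exits before $t$ has risk at least $e+c_1>c_t$. So $\Rk_{P_t}(\pi)\ge c_t$ for all $\pi$, and equality requires that $\pi$ reach stage $t$ and make no error. Obedient cascades attain equality.

If equality holds for every $t$, then $\pi$ is truthful, by downward induction on $t$. Indeed, suppose $f_s(j)=j$ for all $s>t$ and $j\in[K]$. Under $P_t$, any exit after $t$ is then an error. So $\pi$ exits at $t$, and $f_t(j)=j$ for all $j$.

Given $G$, take $\mu$ as in the definition of $\mc C$, and add $M\sum_tP_t$ to it. This adds $M\sum_tc_t$ to the risk of obedient cascades, at least as much to that of truthful ones, and strictly more, by an amount proportional to $M$, to all others. There are finitely many hard cascades, so for large $M$ the required inequality holds for all of them. Normalizing the measure gives $P$ and $\lambda$.
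\end{proof}

A \emph{table} $(\mc U,a)$ consists of a finite set $\mc U$ and functions $a_t:\mc U^{I_t}\to[0,1]$ for $t\in[n]$. It defines a soft cascade $\tpi_a$ on the feature spaces above. The scores are $\tf_t(j)=v^j$ for $j\in[K]$, and $\tf_t=0$ elsewhere. The soft rules are $\td_t=a_t$ on $\mc U^{I_t}$, and $\td_t=\Ind\{z_t=\bot\}$ elsewhere.

The random cascade $\pi_\omega$ drawn from $\tpi_a$ is always obedient. For $G\in\mc L$, the mean $\bar G=\E_\omega G(\pi_\omega)$ is obtained by replacing each $d_s$ by $a_s$ and $\Ind\{f_T(\star)=k\}$ by $1/K$. The minimum $G^*=\min_\pi G(\pi)$ is attained by an obedient cascade, since obedience constrains only values on which $G$ does not depend. So the distribution of Lemma~\ref{lem:realize} has $\Rk^*=R_0+\lambda G^*$. With the equality case of Lemma~\ref{lem:random}, it satisfies
\begin{equation}\label{eq:transfer}
\Rk(\pi)-\Rk^*\ge\lambda\big(G(\pi)-G^*\big)\ \text{ for all }\pi,\qquad
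\Rh(\tpi_a)-\Rhs=\tfrac{K}{K-1}\,\lambda\big(\bar G-G^*\big).
\end{equation}

\subsection{Reduction to Rules That Depend Only on Soft Decisions}\label{app:ramsey}

We use the following theorem of Ne\v{s}et\v{r}il and R\"odl~\cite{nr} and of Abramson and Harrington~\cite{ah}; see also \cite[Theorem~2.7]{hk}. A \emph{copy} is an isomorphic induced substructure.

\begin{quote}
For any finite linearly ordered structures $\mathbf A,\mathbf B$ in a finite relational language, there is a finite linearly ordered structure $\mathbf D$ in that language with the following property. For each $2$-coloring of the copies of $\mathbf A$ in $\mathbf D$, there is a copy of $\mathbf B$ in which all copies of $\mathbf A$ have the same color.
\end{quote}

By iteration, the same holds for finitely many structures $\mathbf A_1,\dots,\mathbf A_j$ at once, with one color for each $\mathbf A_i$.

\begin{lemma}[Local behavior on a subtable]\label{lem:ramsey}
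Let $(\mc V,b)$ be a table with values in a finite set $\mathbb G\subset[0,1]$. There is a table $(\mc U,a)$ with the following property. For any functions $d_t:\mc U^{I_t}\to\{0,1\}$, there are injections $\iota_1,\dots,\iota_n:\mc V\to\mc U$ and functions $\psi_t:\mathbb G^{\{s:s\preceq t\}}\to\{0,1\}$ such that, for all $v\in\mc V^n$ and $t\in[n]$, the point $u=(\iota_i(v_i))_{i\in[n]}$ satisfies
\[
a_t(u_{I_t})=b_t(v_{I_t}),\qquad d_t(u_{I_t})=\psi_t\big((b_s(v_{I_s}))_{s\preceq t}\big).
\]
\end{lemma}
\begin{proof}
Let $\mathbf B$ have ground set $[n]\times\mc V$, ordered lexicographically. For each $i$, it has a unary relation marking $\{i\}\times\mc V$. For each $t\in[n]$ and $g\in\mathbb G$, it has an $|I_t|$-ary relation $R_{t,g}$, which holds exactly on the increasing tuples $((i,v_i))_{i\in I_t}$ with $b_t(v_{I_t})=g$.

Consider the substructure induced on $\{(i,v_i):i\in I_t\}$. It contains a tuple of $R_{s,g}$ only if $I_s\subseteq I_t$. So its isomorphism type is determined by $t$ and $(b_s(v_{I_s}))_{s\preceq t}$. Conversely, the type determines $t$ through the unary relations.

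Apply the theorem above to $\mathbf B$ and all these types, and let $\mc U$ be the ground set of $\mathbf D$. For a tuple in $\mc U^{I_t}$, let $a_t$ be the least $g$ for which $R_{t,g}$ holds on it, or $0$ if there is none. Given $d_{1:n}$, color each copy of a type belonging to $t$ by the value of $d_t$ on its increasing enumeration. Take a copy of $\mathbf B$ in which the color depends only on the type. Let $\iota_i(v_i)$ be the image of $(i,v_i)$, and let $\psi_t$ record the colors, with arbitrary values on arguments that do not occur. Since the copy is induced, both identities hold.
\end{proof}

\subsection{Signs Hidden From Other Stages}\label{app:signs}

\begin{lemma}[Small discrepancy]\label{lem:signs}
For each $\delta>0$ there are $N$ and functions $\sigma_s:[N]^{I_s}\to\{-1,1\}$, $s\in[n]$, with the following property. For $u$ uniform on $[N]^n$, every $s$, and all functions $g_t:[N]^{I_t}\to[-1,1]$,
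\[
\Big|\E_u\Big[\sigma_s(u_{I_s})\prod_{t:\,s\not\preceq t}g_t(u_{I_t})\Big]\Big|\le\delta.
\]
\end{lemma}
\begin{proof}
This is the usual counting argument. Let $j=|I_s|$, and condition on the coordinates outside $I_s$. Each $g_t$ in the product misses some coordinate in $I_s$. So the product can be written as $\prod_{i\in I_s}g'_i$, where $g'_i:[N]^{I_s}\to[-1,1]$ does not depend on coordinate $i$. By multilinearity it suffices to treat $\{-1,1\}$-valued $g'_i$, and there are $2^{jN^{j-1}}$ such families. Choose the values of $\sigma_s$ independently and uniformly. By Hoeffding's inequality, the bound fails for a given family with probability at most $2\exp(-\delta^2N^j/2)$. For large $N$, the union bound is less than $1$ for each $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $C>0$. Choose an integer $m\ge1$, and then $\delta>0$, such that
\begin{equation}\label{eq:params}
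\zeta:=1-\frac C{K-1}\Big(\frac1\Gamma+\frac nm\Big)>0,\qquad (2^{-n}-\delta)\,\zeta>(1+3C)\,\varepsilon,\quad\text{where }\varepsilon:=2^n\delta.
\end{equation}
Let $\mathbb G=\{0,\frac1m,\dots,1\}$, and take $N$ and $\sigma_{1:n}$ from Lemma~\ref{lem:signs}.

\medskip\noindent\textbf{Step 1. Choose the soft cascade.}
Given an antichain $A$, call stage $t$ \emph{pinned} at $u\in[N]^n$ if $t\notin A\cup J_A$, or if $t\in A$ and $\sigma_t(u_{I_t})=1$. This depends only on $u_{I_t}$. For $\xi\in\mathbb G^n$, the \emph{test table} $(A,\xi)$ on $[N]$ has $b_t=1$ where $t$ is pinned and $b_t=\xi_t$ elsewhere. If $A=\emptyset$, no stage is pinned.

Let $(\mc V,b)$ be the disjoint union of the finitely many test tables, with $b_t=0$ on tuples that meet more than one of them. Take $(\mc U,a)$ from Lemma~\ref{lem:ramsey}, and set $\tpi=\tpi_a$.

Now let $\pi=(f_{1:T},d_{1:n})$ be any hard cascade, and put $k=f_T(\star)$. Apply Lemma~\ref{lem:ramsey} to the restrictions of $d_t$ to $\mc U^{I_t}$, and identify $\mc V^n$ with its image in $\mc U^n$. On each test table we then have $a_t=b_t$ and $d_t=\psi_t((b_s)_{s\preceq t})$.

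\medskip\noindent\textbf{Step 2. Read off thresholds.}
We define $\xi_t^-,\xi_t^+\in\mathbb G$ for $t=1,\dots,n$ in turn. Let $\phi_t(g)$ be the value of $\psi_t$ when argument $t$ equals $g$ and each argument $s\prec t$ equals $\xi_s^+$. If $\phi_t(0)=0$ and $\phi_t(1)=1$, choose consecutive grid points with
\begin{equation}\label{eq:switch}
\xi_t^+=\xi_t^-+\tfrac1m,\qquad\phi_t(\xi_t^-)=0,\qquad\phi_t(\xi_t^+)=1.
\end{equation}

Otherwise, $\phi_t(g)\ne g$ for some $g\in\{0,1\}$, and we can finish the proof at once. Take a point $u$ of a test table $(\emptyset,\xi)$ with $\xi_s=\xi_s^+$ for $s<t$ and $\xi_t=g$. At $u$, the cascade $\pi$ reaches stage $t$ and has $d_t=1-g$. Let $G=\rho_{t+1,u}$ if $g=0$, and $G=\rho_{t,u}-\rho_{t+1,u}$ if $g=1$. Then $G\ge0$, $G(\pi)=1$ and $\bar G=G^*=0$. By \eqref{eq:transfer}, the excess target risk is positive and the excess hinge risk is zero, as required.

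So assume that \eqref{eq:switch} holds for all $t$. Let $\theta_t=(\xi_t^-+\xi_t^+)/2\in(0,1)$. By \eqref{eq:gamma}, some antichain $A$ has $w_\theta(A)\le1/\Gamma$. Changing one factor of a product of numbers in $[0,1]$ changes the product by at most the same amount. Hence
\begin{equation}\label{eq:w}
w:=\prod_{s\in A}(1-\xi_s^-)\prod_{t\in J_A}\xi_t^+\le\frac1\Gamma+\frac nm.
\end{equation}
From now on, $u$ is uniform on the copy of $[N]^n$ belonging to the test table $(A,\xi)$, where $\xi_s=\xi_s^-$ for $s\in A$ and $\xi_t=\xi_t^+$ for $t\notin A$. If $t\in A\cup J_A$ and $s\prec t$, then $s\in J_A$, and so $b_s\equiv\xi_s^+$. Therefore \eqref{eq:switch} gives
\begin{equation}\label{eq:behaviour}
d_t=1\ \text{ for }t\in J_A,\qquad d_s=0\ \text{ for }s\in A\text{ wherever }\sigma_s=-1.
\end{equation}

\medskip\noindent\textbf{Step 3. An approximate identity.}
Write $\sigma_A=\prod_{s\in A}\sigma_s$. Let $e_t:[N]^{I_t}\to[0,1]$ be any functions with $e_t=1$ wherever $t$ is pinned. We claim that
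\begin{equation}\label{eq:identity}
\Big|\E_u\Big[\sigma_A\prod_{t=1}^ne_t\Big]-\E_u\Big[\prod_{s\in A}(1-e_s)\prod_{t\in J_A}e_t\Big]\Big|\le\varepsilon.
\end{equation}
For $s\in A$ we have $\sigma_se_s=\sigma_s+(1-e_s)$, as one checks for each value of $\sigma_s$. So the first integrand is $\prod_{s\in A}\big(\sigma_s+(1-e_s)\big)\prod_{t\in J_A}e_t$. Expand this into $2^{|A|}$ terms. One term is the second integrand. Every other term is some $\sigma_s$ with $s\in A$, multiplied by $[-1,1]$-valued functions of $u_{I_t}$ for $t\in(A\setminus\{s\})\cup J_A$. All these $t$ satisfy $s\not\preceq t$, so Lemma~\ref{lem:signs} bounds the mean of the term by $\delta$ in absolute value. This proves \eqref{eq:identity}. Expanding $\prod_{s\in A}\frac{1-\sigma_s}2$ in the same way gives
\begin{equation}\label{eq:q}
q:=\Prb_u(\sigma_s=-1\text{ for all }s\in A)\ge2^{-n}-\delta.
\end{equation}

\medskip\noindent\textbf{Step 4. Choose the risk.}
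Define $G\in\mc L$ by
\[
G=\E_u\Big[\sigma_A(u)\,\rho^k_u+\sum_{t\text{ pinned at }u}(\rho_{t,u}-\rho_{t+1,u})\Big].
\]
The sum is the indicator that the cascade exits at a pinned stage on input $u$.

For a hard cascade $\pi'=(f',d')$, let $e_t=1$ where $t$ is pinned and $e_t=d'_t$ elsewhere. If $\prod_td'_t\ne\prod_te_t$ at $u$, then $\pi'$ exits at a pinned stage, and the integrand of $G$ equals $1$. In all cases, therefore, the integrand is at least $\Ind\{f'_T(\star)=k\}\,\sigma_A\prod_te_t$. By \eqref{eq:identity},
\[
G(\pi')\ge\Ind\{f'_T(\star)=k\}\ \E_u\Big[\prod_{s\in A}(1-e_s)\prod_{t\in J_A}e_t\Big]-\varepsilon.
\]
This shows that $G^*\ge-\varepsilon$. For $\pi'=\pi$, it combines with \eqref{eq:behaviour} to give $G(\pi)\ge q-\varepsilon$. A cascade that always defers and has $f'_T(\star)\ne k$ has $G=0$, so $G^*\le0$. Finally, $b_t=1$ wherever $t$ is pinned, so \eqref{eq:identity} with $e_t=b_t$ gives
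\[
\bar G=\frac1K\,\E_u\Big[\sigma_A\prod_{t=1}^nb_t\Big]\le\frac{qw+\varepsilon}K.
\]

\medskip\noindent\textbf{Step 5. Compare the excess risks.}
Take $P$ from Lemma~\ref{lem:realize} for this $G$. By \eqref{eq:transfer} and Step~4,
\[
\Rk(\pi)-\Rk^*\ge\lambda(q-\varepsilon),\qquad
\Rh(\tpi)-\Rhs\le\lambda\,\frac{qw+(K+1)\varepsilon}{K-1}\le\lambda\Big(\frac{qw}{K-1}+3\varepsilon\Big).
\]
Using \eqref{eq:w}, \eqref{eq:q} and \eqref{eq:params}, we conclude that
\[
\Rk(\pi)-\Rk^*-C\big(\Rh(\tpi)-\Rhs\big)\ge\lambda\big(q\zeta-(1+3C)\varepsilon\big)>0.
\]
\qed

\subsection{Proof of Proposition~\ref{prop:ci}}

\noindent\textbf{Step 1. Choose the soft cascade.}
Let $\mc Z_t=\{0\}\cup[K]$. Set $\tf_t(0)=0$, $\tf_t(j)=v^j$ for $j\in[K]$, and $\td_t=\big(1-\frac1{T-t+1}\big)\Ind\{z_t=0\}$. On the all-zero input, the exit stage and label of $\pi_\omega$ are uniform on $[T]\times[K]$. On reaching a nonzero feature, $\pi_\omega$ exits and outputs that feature.

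\medskip\noindent\textbf{Step 2. Choose the distribution.}
Suppose that on the all-zero input $\pi$ exits at stage $\tau$ with label $k$. For $\eta\ge0$, put
\[
m_t(y)=\mu_t-\eta\,\Ind\{(t,y)=(\tau,k)\},\qquad M_t=\sum_{y=1}^Km_t(y),
\]
where $\mu_1=1/K$ and $\mu_2,\dots,\mu_T$ are determined by
\begin{equation}\label{eq:tie}
M_{t+1}-\mu_{t+1}=M_t-\mu_t-\kappa_{t+1}M_t.
\end{equation}
Each $\mu_t$ is an affine function of $\eta$. At $\eta=0$ we have $\mu_{t+1}=\big(1-\frac K{K-1}\kappa_{t+1}\big)\mu_t\in(0,\mu_t)$. So we can fix $\eta>0$ small enough that $1/K\ge m_1(y)>\dots>m_T(y)>0$ for all $y$.

Let $Y$ be uniform on $[K]$, and let $V$ be independent and uniform on $(0,1)$. Set $Z_t=0$ if $V\le Km_t(Y)$, and $Z_t=Y$ otherwise. Then $\Prb(Y=y,Z_t=0)=m_t(y)$. If $Z_t=0$, all earlier features are $0$, and if $Z_t\ne0$, then $Y=Z_t$. Hence \eqref{eq:ci} holds.

\medskip\noindent\textbf{Step 3. Compute the risks.}
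Consider a hard cascade that exits at stage $t$ with label $j$ on the all-zero input. For $s<t$ it pays $\kappa_{s+1}$ whenever $Z_s=0$, and it errs whenever $Z_t=0$ and $Y\ne j$. By \eqref{eq:tie}, its risk is at least
\[
c_1+\sum_{s<t}\kappa_{s+1}M_s+M_t-m_t(j)=R_0+\eta\,\Ind\{(t,j)=(\tau,k)\},\qquad R_0:=c_1+M_1-\mu_1.
\]
Equality holds if, on reaching a nonzero feature, the cascade exits and outputs it. Hence $\Rk^*=R_0$, $\Rk(\pi)\ge R_0+\eta$ and $\bar\Rk(\tpi)=R_0+\frac\eta{TK}$. By the equality case of Lemma~\ref{lem:random}, the excess hinge risk is $\frac{\eta}{T(K-1)}$. \qed

\section{Evaluating the Optimal Constant}\label{app:gamma}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
\textbf{Part 1. Lower bounds.}
Include each $t\in[n]$ in a random set independently with probability $1-\theta_t$. The set of its minimal elements is $A$ exactly when it contains $A$ and avoids $J_A$, which has probability $w_\theta(A)$. Hence $\sum_Aw_\theta(A)=1$, and so $\Gamma\ge\nu$. Subsets of an antichain are antichains, so $\nu\ge2^W$.

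\medskip\noindent\textbf{Part 2. Forests.}
An antichain of the tree $\{s:s\succeq t\}$ is either $\{t\}$, or a union of antichains of the trees rooted at the children of $t$. So $\nu_t=1+\prod_s\nu_s$, where $s$ ranges over the children of $t$. Let $\theta_t=1-1/\nu_t$. We show by induction from the leaves that each antichain of this tree has weight $1/\nu_t$, computed within the tree. The antichain $\{t\}$ has weight $1-\theta_t=1/\nu_t$. Each other antichain has weight $\theta_t\prod_s\nu_s^{-1}=1/\nu_t$. Both weights and antichain counts multiply over the components of the forest. So $w_\theta\equiv1/\nu$, which proves (ii).

\medskip\noindent\textbf{Part 3. The upper bound.}
By Dilworth's theorem, $[n]$ is a disjoint union of chains of sizes $n_1,\dots,n_W$. Keeping only the comparisons within these chains gives a forest with $\prod_i(n_i+1)$ antichains. Use its thresholds from Part~2. An antichain $A$ of the original order is also an antichain of the forest, and $J_A$ can only be larger in the forest. So $w_\theta(A)\ge\prod_i(n_i+1)^{-1}$. The inequality of arithmetic and geometric means gives $\prod_i(n_i+1)\le(1+n/W)^W$.
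\end{proof}

\paragraph{Sliding windows.}
If $I_t=\{s\in[t]:s>t-L\}$, then stages $1,\dots,L$ form a chain. For $t>L$, the set $I_t$ has the largest possible size $L$ and does not contain $1$, so $t$ is incomparable with every other stage. The order is a forest with $(L+1)2^{n-L}$ antichains. This gives the first three rows of Table~\ref{tab}.

\paragraph{The mixed example.}
For the pattern $\{1\},\{2\},\{1,2,3\}$, the five weights are
\[
\theta_1\theta_2\theta_3,\quad\theta_1\theta_2(1-\theta_3),\quad(1-\theta_1)\theta_2,\quad\theta_1(1-\theta_2),\quad(1-\theta_1)(1-\theta_2).
\]
If all are at least $w$, then the Cauchy--Schwarz inequality gives
\[
\sqrt{2w}+\sqrt w\le\sqrt{\theta_1\theta_2}+\sqrt{(1-\theta_1)(1-\theta_2)}\le1.
\]
So $\Gamma\ge(1+\sqrt2)^2=3+2\sqrt2$. The thresholds $\theta=(2-\sqrt2,\,2-\sqrt2,\,\frac12)$ attain this value.

\end{document}
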